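# Global Structure/Controller $\mathcal H_\infty$ Design in Polynomial Time for a Fixed Number of Complicating Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

The joint design of $n$ plant parameters and a full-order $\mathcal H_\infty$ controller leads to a Bilinear Matrix Inequality (BMI) problem whose complicating variables are the plant parameters. General BMI problems are NP-hard even with one complicating variable. We prove that, for every fixed $n$, the joint design problem can nevertheless be solved to global accuracy $\varepsilon$ with a number of bit operations polynomial in the size of the plant and in $\log(1/\varepsilon)$. The plant is a continuous-time system with no direct term from control to measurement. It depends rationally on parameters subject to strict polynomial inequalities. It may be singular, and no bound on the parameters or on the controller is required. The proof eliminates the Lyapunov matrices through an explicit rational formula of polynomial degree, and uses duality to show that nearly optimal designs of polynomial size exist. As an application, scaled $\mathcal H_\infty$ synthesis with a fixed number of scaling parameters is solved globally in the same sense. Under the Exponential Time Hypothesis, the exponent of the running time for joint design cannot be $o(n)$.

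## 1 Introduction

Consider a plant of order $N$,
$$
\begin{aligned}
\dot\xi&=A(x)\xi+B_1(x)w+B_2(x)u,\\
z&=C_1(x)\xi+D_{11}(x)w+D_{12}(x)u,\\
y&=C_2(x)\xi+D_{21}(x)w,
\end{aligned}\tag{1}
$$
where $x\in X\subset\mathbb R^n$, $n\ge1$, collects structural parameters such as stiffnesses and damping coefficients. Let $T(x,K)$ be the transfer function from $w$ to $z$ under a proper rational controller $u=Ky$. The structure/controller design problem is
$$
\gamma_{\rm opt}=\inf_{x\in X}\gamma^*(x),\qquad 
\gamma^*(x)=\inf\{\|T(x,K)\|_\infty:\ K\text{ internally stabilizes (1)}\}.\tag{2}
$$
Throughout, $X$ is defined by finitely many strict polynomial inequalities with integer coefficients. The entries in (1) are quotients of integer polynomials whose denominators do not vanish on $X$. A closed box on which these entries are continuous may be replaced by its interior, because $\gamma^*$ is upper semicontinuous.

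For fixed $x$, the condition $\gamma^*(x)<\gamma$ is a system of Linear Matrix Inequalities (LMIs) in two Lyapunov matrices [11, 13]. When $x$ enters only $A$, and does so affinely, (2) is therefore a BMI problem. The branch and bound (BB) method of [12] for BMI problems subdivides the space of all variables, while [5] subdivides only the space of the complicating variables $x$. Tuan, Apkarian and Nakashima [20] combined the latter strategy with Lagrangian dual bounds, proved convergence, and took (2) as their application. In their experiments the iteration count depended on $n$ but hardly on the size of the Lyapunov matrices. This raises the question whether (2) is tractable when $n$ is fixed and $N$ is large.

The small number of complicating variables cannot by itself be the reason. Boveroux et al. [6], building on [14], show that linear programs with one free parameter in the constraint matrix are already NP-hard. For special cases of (2), two kinds of global methods are available.

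- Covering methods, such as that of Yamada and Hara [22] for constant scalings, have a cost polynomial in $1/\varepsilon$ and in the size of a prescribed parameter range. This is exponential in the number of digits requested.
- Algebraic methods describe performance exactly as a function of $x$. They work well for the norm of a given parametric system [8]. Optimizing over $K$, however, requires a spectral factorization [2], whose algebraic degree is in general exponential in $N$.

There is a further difficulty even for fixed $x$. Polynomial bounds for LMI solvers presuppose a bound on a solution, and the solutions of an LMI may all have exponentially many digits [16]. Exponentially long solutions also occur in static output feedback [1].

In this paper we answer the question positively. Let $L\ge2$ be the bit length of the input, including positive rationals $\gamma$ and $\varepsilon$, with exponents of monomials written in unary. Our main result, Theorem 2, is a deterministic algorithm which uses $L^{O(n^2)}$ bit operations and either proves $\gamma_{\rm opt}\ge\gamma$ or produces a rational design with $\|T(x,K)\|_\infty<\gamma+\varepsilon$. Hence (2) can be solved to accuracy $\varepsilon$ in polynomial time for each fixed $n$. We make no assumption on the ranks of $D_{12}$ and $D_{21}$, on imaginary zeros, on stabilizability, or on the boundedness of $X$. To our knowledge, no polynomial bound was known even for $n=1$.

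Section 2 states the matrix inequalities and derives a dual certificate. Section 3 eliminates the Lyapunov matrices from a class of BMI problems, given a bound and a feasibility margin. Section 4 shows that for (2) such a bound and margin always exist, and proves the main result. Section 5 treats scaled $\mathcal H_\infty$ synthesis and gives a lower bound on the exponent.

A prime denotes transposition without conjugation. Inequalities between symmetric matrices refer to definiteness, and $\|\cdot\|$ is the spectral norm. The Hardy spaces $\mathcal H_2$ and $\mathcal H_\infty$ are those of the open right half-plane $\mathbb C_+$, with the measure $d\omega/2\pi$ on the imaginary axis. All constants hidden in $O(\cdot)$ are absolute.

## 2 The BMI problem and its dual

For $\eta>0$ we regularize (1), replacing $B_1,D_{21},C_1,D_{12},D_{11}$ by
$$
[B_1,\ \eta I,\ 0],\quad [D_{21},\ 0,\ \eta I],\quad
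\begin{bmatrix}C_1\\ \eta I\\0\end{bmatrix},\quad
\begin{bmatrix}D_{12}\\0\\ \eta I\end{bmatrix},\quad 
\begin{bmatrix}D_{11}&0&0\\0&0&0\\0&0&0\end{bmatrix}.
$$
The stabilizing controllers are unchanged. The closed loop acquires additional rows and columns, each scaled by $\eta$. Hence the optimal value $\gamma^*(x,\eta)$ of the regularized plant is nondecreasing in $\eta$ and tends to $\gamma^*(x)$ as $\eta\to0$. In Sections 2 and 4 the plant matrices are the regularized ones unless stated otherwise.

By [11, 13], $\gamma^*(x,\eta)<\gamma$ holds if and only if there are symmetric $S,R$ such that
$$
2\xi'S(A\xi+B_1w)+\gamma^{-1}|C_1\xi+D_{11}w|^2-\gamma|w|^2<0\tag{3}
$$
for all $(\xi,w)\ne0$ with $C_2\xi+D_{21}w=0$,
$$
2\lambda'R(A'\lambda+C_1'v)+\gamma^{-1}|B_1'\lambda+D_{11}'v|^2-\gamma|v|^2<0\tag{4}
$$
for all $(\lambda,v)\ne0$ with $B_2'\lambda+D_{12}'v=0$, and
$$
\begin{bmatrix}S&I\\I&R\end{bmatrix}>0.\tag{5}
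$$
A controller of order $N$ then achieves a norm below $\gamma$. Stabilizability and detectability need not be assumed, since both sides of the equivalence imply them.

Write $w=(w_0,w_1,w_2)$ according to the blocks above. The constraint in (3) determines $w_2$. In the free variables $(\xi,w_0,w_1)$, (3) is a Kalman–Yakubovich–Popov (KYP) inequality
$$
\mathcal K(P):=\begin{bmatrix}F'P+PF&PE\\E'P&0\end{bmatrix}+\Theta<0\tag{6}
$$
for $P=S$. Here $E$ has full row rank, because it contains the block $\eta I$. The same holds for (4).

By a Schur complement, (6) is equivalent to $\Theta_{22}<0$ together with
$$
\operatorname{Ric}(P):=\bar F'P+P\bar F+PGP+Q<0,
$$
where
$$
\bar F=F-E\Theta_{22}^{-1}\Theta_{12}',\qquad G=-E\Theta_{22}^{-1}E',\qquad Q=\Theta_{11}-\Theta_{12}\Theta_{22}^{-1}\Theta_{12}'.
$$
The Hamiltonian matrix $H=\begin{bmatrix}\bar F&G\\-Q&-\bar F'\end{bmatrix}$ has an even characteristic polynomial. We recall some classical facts.

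**Lemma 1** *Let $G>0$. The inequality $\operatorname{Ric}(P)<0$ is solvable if and only if $H$ has no imaginary eigenvalue. If $\operatorname{Ric}(P_0)<0$, there is $P_+$ with $\operatorname{Ric}(P_+)=0$ and $\Delta:=P_+-P_0>0$. The matrix $F_+=\bar F+GP_+$ has its spectrum in $\mathbb C_+$, and*
$$
F_+'\Delta+\Delta F_+=\Delta G\Delta-\operatorname{Ric}(P_0),\qquad 
H\begin{bmatrix}I\\P_+\end{bmatrix}=\begin{bmatrix}I\\P_+\end{bmatrix}F_+.\tag{7}
$$

**Proof:** With $F_0=-\bar F-GP_0$, the equation for $\Delta$ is $F_0'\Delta+\Delta F_0-\Delta G\Delta-\operatorname{Ric}(P_0)=0$. This is a regulator equation with positive definite weights, so it has a solution $\Delta>0$. Expansion gives (7), which locates the spectra of $F_+$ and $H$. Conversely, the absence of imaginary eigenvalues persists when $Q$ is replaced by $Q+\alpha I$ for small $\alpha>0$. Then $\operatorname{Ric}(P)=-\alpha I$ is solvable [24, Chapter 13]. □

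Call a matrix function $T$ *attainable* on an open set $U\subset\mathbb C_+$ if there is an analytic matrix $\Xi$ on $U$ with
$$
[sI-A,\ -B_2]\,\Xi=[I,\ 0],\qquad 
\Xi\begin{bmatrix}sI-A\\-C_2\end{bmatrix}=\begin{bmatrix}I\\0\end{bmatrix},\qquad
T=D_{11}+[C_1,\ D_{12}]\,\Xi\begin{bmatrix}B_1\\D_{21}\end{bmatrix}.\tag{8}
$$
These are the system level equations of [21], imposed only locally. Every internally stable closed loop is attainable on $\mathbb C_+$: take for $\Xi$ the map from disturbances added to $(\dot\xi,y)$ to $(\xi,u)$.

The next proposition is a state-space form of $\mathcal H_\infty$ duality (compare [23]). What we need from it is that the certificate has few poles.

**Proposition 1** *Suppose that (3) and (4) are each solvable, but $\gamma^*(x,\eta)\ge\gamma$. Then there are strictly proper rational vectors $w,v$, a rational function $g$, and Blaschke products $b_1,b_2$ of degree $N$ such that:*

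*(a) $b_1w$ and $b_2v$ belong to $\mathcal H_2$, and $\|w\|_2\|v\|_2\le1$;*

*(b) $v'Tw-g$ is analytic on $U$ whenever $T$ is attainable on $U$;*

*(c) the poles of $g$ in $\mathbb C_+$ are zeros of $b_1b_2$, and $-\sum_{\mathbb C_+}\operatorname{Res}g\ge\gamma$.*

**Proof:** Let $S_+,R_+$ be given by Lemma 1 for (3) and (4). By convexity they are limits of strict solutions, so they violate (5). Thus some real $(\xi_0,\lambda_0)\neq0$ satisfies
$$
2\lambda_0'\xi_0\ge\xi_0'S_+\xi_0+\lambda_0'R_+\lambda_0.\tag{9}
$$
For $t\le0$ put $\xi(t)=e^{F_+t}\xi_0$, with $F_+$ associated with $S_+$. Let $w_-(t)$ maximize the form (3), with $S=S_+$ and $\xi=\xi(t)$, subject to its constraint. Then $\dot\xi=A\xi+B_1w_-$ and the form vanishes. Define $\lambda(t)$ and $v_-(t)$ in the same way from (4). Put
$$
z_-=C_1\xi+D_{11}w_-,\qquad q_-=B_1'\lambda+D_{11}'v_-.
$$
Integration over $t\le0$ gives
$$
\xi_0'S_+\xi_0=\gamma\|w_-\|_2^2-\gamma^{-1}\|z_-\|_2^2,\qquad
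\lambda_0'R_+\lambda_0=\gamma\|v_-\|_2^2-\gamma^{-1}\|q_-\|_2^2.\tag{10}
$$

We use the same letters for the Laplace transforms over $t\le0$. Thus $\xi(s)=(F_+-sI)^{-1}\xi_0$, and
$$
\begin{bmatrix}B_1\\D_{21}\end{bmatrix}w_-=\begin{bmatrix}sI-A\\-C_2\end{bmatrix}\xi+\begin{bmatrix}\xi_0\\0\end{bmatrix},\qquad
v_-'[C_1,\ D_{12}]=\lambda'[sI-A,\ -B_2]+[\lambda_0',\ 0].
$$
By (8), the following hold modulo functions analytic on $U$:
$$
Tw_-\equiv z_-,\qquad v_-'T\equiv q_-',\qquad v_-'Tw_-\equiv v_-'z_-+\lambda'\xi_0.
$$
Therefore (b) holds for
$$
w(s)=w_-(s)+\gamma^{-1}q_-(-s),\qquad v(s)=v_-(s)+\gamma^{-1}z_-(-s),
$$
$$
g(s)=v_-(s)'z_-(s)+\lambda(s)'\xi_0+\gamma^{-1}\big(q_-(s)'q_-(-s)+z_-(-s)'z_-(s)\big).
$$
Take as zeros of $b_1$ and $b_2$ the eigenvalues of the two matrices $F_+$.

The first term of $g$ is $O(s^{-2})$ and has all its poles in $\mathbb C_+$, so its residues sum to zero. Since $\lambda(s)=-\lambda_0/s+O(s^{-2})$, we get
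$$
V:=-\sum_{\mathbb C_+}\operatorname{Res}g=\lambda_0'\xi_0+\gamma^{-1}(\|z_-\|_2^2+\|q_-\|_2^2).
$$
By orthogonality,
$$
W:=\|w\|_2^2+\|v\|_2^2=\|w_-\|_2^2+\|v_-\|_2^2+\gamma^{-2}(\|z_-\|_2^2+\|q_-\|_2^2).
$$
Relations (9) and (10) give $2V\ge\gamma W$. Moreover $W>0$, because $z_-$ contains $\eta\xi$ and $q_-$ contains $\eta\lambda$. Scaling $(\xi_0,\lambda_0)$ so that $W=2$ gives (a) and (c). □

By (a) and the residue theorem, every matrix $f\in\mathcal H_\infty$ of the appropriate size satisfies
$$
\Big|\sum_{\mathbb C_+}\operatorname{Res}\,v'fw\Big|=\Big|\frac1{2\pi}\int (v'fw)(i\omega)\,d\omega\Big|\le\|f\|_\infty.\tag{11}
$$

## 3 An elimination method

In this section we consider the more general problem of finding $x$ and a symmetric $N\times N$ matrix $P$ with
$$
x\in X,\qquad \mathcal K(x,P)<0,\qquad \Phi(x,P)>0.\tag{12}
$$
Here $\mathcal K$ has the form (6), with no rank condition on $E$. The map $\Phi$ is affine in $P$ and *monotone*: $P\ge P_0$ implies $\Phi(x,P)\ge\Phi(x,P_0)$. All coefficients depend rationally on $x$, as in (1). For an integer $\kappa\ge2$, a *$\kappa$-solution* is a solution of (12) at which
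$$
\|F\|,\ \|E\|,\ \|\Theta\|,\ \|P\|\le\kappa,\qquad \mathcal K(x,P)\le-I/\kappa.\tag{13}
$$

Monotonicity suggests substituting the largest Riccati solution for $P$, but this is too expensive. For example, the inequalities $P_{jj}^2<a_j(x)$ and $\sum_jP_{jj}>1$ lead to $\sum_j\sqrt{a_j(x)}>1$, whose left side in general has algebraic degree $2^N$.

We use a rational approximation instead. Roberts [17] obtained Riccati solutions from the spectral projector of $H$, and Newman [15] approximated the sign function by products with geometrically spaced zeros. Newman's product is ineffective when $H$ has lightly damped eigenvalues. Our remedy is to replace its linear factors by shifts of the characteristic polynomial of $H$.

**Lemma 2** *Let $H$ be a real $2N\times2N$ matrix with even characteristic polynomial $\chi$. Suppose that $\|H\|\le\kappa$ and that $|\operatorname{Re}\mu|\ge1/\kappa$ for all eigenvalues $\mu$. Let $\Pi$ be the spectral projector of $H$ for $\mathbb C_+$. For an integer $M\ge100N^2$, put $\rho=1+1/M$, let $J$ be the least integer with $\rho^J\ge36M\kappa$, and define*
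$$
\varphi(s)=\prod_{k=-J}^{J}\chi(s+\tau\rho^k),\qquad 
\widehat\Pi=\varphi(H)\big(\varphi(H)+\varphi(-H)\big)^{-1}.\tag{14}
$$
*Then for some $\tau\in[1,\rho)$ the inverse exists and $\|\widehat\Pi-\Pi\|\le(40MN\kappa)^{4N}e^{-M/2}$.*

**Proof:** Let $\mu_1,\dots,\mu_N$ be the eigenvalues in $\mathbb C_+$. The others are the $-\bar\mu_j$. Put $h=\ln\rho\in[1/(2M),1/M]$ and $a_k=\tau\rho^k\ge1/(37M\kappa)$.

There are fewer than $N^2/2$ pairs $(j,l)$ with $\operatorname{Re}\mu_j>\operatorname{Re}\mu_l$. For each, the values $\ln\tau\in[0,h)$ such that $\ln\tau+h\mathbb Z$ comes within $h/N^2$ of $\ln\operatorname{Re}(\mu_j-\mu_l)$ have measure at most $2h/N^2$. Fix $\tau$ outside these sets. Then $|\mu_l-\mu_j+a_k|\ge a_k/(4MN^2)$ for all $j,k,l$.

Let $r=1/(500M^2N^2\kappa)$, so that $r\le a_k/(8MN^2)$. Fix $l$ and a point $s$ with $|s-\mu_l|\le r$. Then
$$
|s-\mu_j+a_k|\ge a_k/(8MN^2)\quad\text{for all }j,k,\tag{15}
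$$
and in particular $\varphi(s)\ne0$. Since $\chi$ is even,
$$
\ln\Big|\frac{\varphi(-s)}{\varphi(s)}\Big|=\sum_{j=1}^N\big(\Gamma(s-\mu_j)+\Gamma(s+\bar\mu_j)\big),\qquad
\Gamma(p)=\sum_{k=-J}^J\ln\Big|\frac{p-a_k}{p+a_k}\Big|.
$$
For $p\ne0$ and $c=|\operatorname{Re}p|/|p|$, the $k$th term of $\Gamma(p)$ equals
$$
-\operatorname{sign}(\operatorname{Re}p)\,\beta_c\big(\ln(a_k/|p|)\big),\qquad \beta_c(t)=\operatorname{artanh}(c/\cosh t).
$$
The function $\beta_c(t)$ decreases with $|t|$ and increases with $c$.

Fix $j$ and put $p_1=s-\mu_j$, $p_2=s+\bar\mu_j$, with corresponding ratios $c_1,c_2$. Let $J_0\ge M$ be the least integer with $\rho^{J_0}\ge8M$. Since $1/\kappa\le|p_2|\le3\kappa$, at least $J_0$ of the $a_k$ lie on each side of $|p_2|$. Hence
$$
\Gamma(p_2)\le-2\sum_{k=1}^{J_0}\beta_{c_2}(kh).\tag{16}
$$
If $\operatorname{Re}p_1\ge0$, then $\Gamma(p_1)\le0$. Otherwise we bound the two terms nearest to $|p_1|$, one on each side, by (15), and the rest by monotonicity:
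$$
\Gamma(p_1)\le2\ln(17MN^2)+2\sum_{k\ge1}\beta_{c_1}(kh).
$$
The points $p_1,p_2$ have the same imaginary part and $|\operatorname{Re}p_1|\le\operatorname{Re}p_2$. Thus $c_1\le c_2$, and (16) cancels the first $J_0$ terms. For $k>J_0$ we have $\beta_{c_1}(kh)\le\beta_1(kh)\le4\rho^{-k}$, so the remaining terms contribute at most $8M\rho^{-J_0}\le1$. In all cases,
$$
\Gamma(p_1)+\Gamma(p_2)\le2\ln(17MN^2)+1.
$$

For $j=l$ more is true. Here $|p_1|\le r$, so $\Gamma(p_1)\le\sum_k4r/a_k\le1$. Also $c_2\ge0.9$, so (16) gives $\Gamma(p_2)\le-1.8M/\cosh1\le-M$. Summing over $j$ and using $M\ge100N^2$, we find
$$
\ln|\varphi(-s)/\varphi(s)|\le-M+N\big(2\ln(17MN^2)+1\big)\le-M/2.
$$

Thus $\varphi(s)/(\varphi(s)+\varphi(-s))$ is analytic and within $2e^{-M/2}$ of $1$ on the discs of radius $r$ about the $\mu_j$. By the symmetry $s\mapsto-s$, it is analytic and within $2e^{-M/2}$ of $0$ on the discs about the other eigenvalues. The boundary of the union of all these discs has length at most $4\pi Nr$, and on it
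$$
\|(sI-H)^{-1}\|\le\frac{\|sI-H\|^{2N-1}}{|\chi(s)|}\le\frac{(3\kappa)^{2N-1}}{r^{2N}}.
$$
Cauchy's formula gives $\|\widehat\Pi-\Pi\|\le4N(3\kappa/r)^{2N-1}e^{-M/2}$, which implies the claim. □

We can now define the substitute for $P$. Put $\alpha=1/(4\kappa^3)$, and let $H_\alpha$ be the Hamiltonian matrix formed with $G+\alpha I$ and $Q+\alpha I$. Apply (14) to $H_\alpha$, with $\kappa^{k_1}$ in place of $\kappa$ and with $M=k_2N^2\lceil\log_2\kappa\rceil$. Let $\widehat\Pi_1$ and $\widehat\Pi_2$ be the first and last $N$ rows of $\widehat\Pi$, and set
$$
\widehat P(x,\tau)=\text{the symmetric part of }\ \widehat\Pi_2\widehat\Pi_1'(\widehat\Pi_1\widehat\Pi_1')^{-1}.\tag{17}
$$

**Proposition 2** *There are absolute integer constants $k_1,k_2$ with the following property. If $(x,P_0)$ is a $\kappa$-solution of (12), then for some $\tau$ the matrix $\widehat P=\widehat P(x,\tau)$ is defined and satisfies $\mathcal K(x,\widehat P)<0$ and $\widehat P>P_0$. In particular, $(x,\widehat P)$ solves (12).*

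**Proof:** By (13), $\Theta_{22}\le-I/\kappa$ and $\operatorname{Ric}(P_0)\le-I/\kappa$. The norms of $\bar F$, $G+\alpha I$ and $Q+\alpha I$ are at most $2\kappa^3$. The modified Riccati map $\operatorname{Ric}(P)+\alpha(I+P^2)$ is at most $-I/(2\kappa)$ at $P_0$. Applying Lemma 1 to it gives $P_+=P_0+\Delta$ with $\Delta>0$ and
$$
\operatorname{Ric}(P_+)=-\alpha(I+P_+^2),\qquad F_+'\Delta+\Delta F_+\ge I/(2\kappa).
$$
Testing the first relation on an eigenvector of $P_+$ with eigenvalue $p$ gives $\alpha p^2\le4\kappa^3|p|+2\kappa^3$. So $P_+$, $\Delta$ and $F_+$ have norm at most $\kappa^{O(1)}$. Testing the second relation on eigenvectors of $\Delta$ and of $F_+$ gives
$$
\Delta\ge\frac{I}{4\kappa\|F_+\|},\qquad \operatorname{Re}\mu\ge\frac1{4\kappa\|\Delta\|}
$$
for each eigenvalue $\mu$ of $F_+$.

Two things follow. First, $H_\alpha$ satisfies the hypotheses of Lemma 2 with $\kappa^{k_1}$, for an absolute $k_1$. Second, for an absolute $k_3$, every symmetric $P$ with $\|P-P_+\|\le\kappa^{-k_3}$ satisfies $\operatorname{Ric}(P)<0$ and $P>P_0$.

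By (7), the exact projector satisfies $\Pi_2=P_+\Pi_1$ and $\Pi_1\begin{bmatrix}I\\P_+\end{bmatrix}=I$. With $t=1+\|P_+\|$, the least singular value of $\Pi_1$ is therefore at least $1/t$. If $\delta=\|\widehat\Pi-\Pi\|\le1/(2t)$, then (17) is defined and
$$
\|\widehat P-P_+\|\le\big\|(\widehat\Pi_2-P_+\widehat\Pi_1)\,\widehat\Pi_1'(\widehat\Pi_1\widehat\Pi_1')^{-1}\big\|\le2t^2\delta.
$$
By Lemma 2, a large enough $k_2$ makes $2t^2\delta\le\kappa^{-k_3}$ for some $\tau$. □

We shall use two results of real algebraic geometry. Both concern integer polynomials in $k$ variables, of degree at most $d\ge2$, with coefficients of at most $b$ bits.

**(A)** Given $m$ such polynomials, one can decide whether they are all positive at some point, and if so find a rational such point, in $b^{O(1)}(md)^{O(k)}$ bit operations [3, 18].

**(B)** Let a nonempty set be defined by a Boolean combination of sign conditions on such polynomials, with two of the variables universally quantified. Then it contains a point of norm at most $2^{bd^{O(k)}}$, whatever the number of polynomials.

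Statement (B) combines the degree and coefficient bounds for quantifier elimination in [3] with the radius bound of [4]. The number of polynomials enters the latter through its logarithm, and there are only $2^{bd^{O(k)}}$ distinct polynomials of the relevant size.

**Algorithm**

- *Initialization.* From $N$ and $\kappa$ compute $\alpha$, $M$ and $J$.
- *Step* 1. Form $H_\alpha(x)$, its characteristic polynomial, and $\varphi$, keeping $x$ and $\tau$ as indeterminates.
- *Step* 2. Compute $\widehat P(x,\tau)$, writing each inverse as an adjugate over a determinant. If a determinant to be inverted in Step 1 or 2 vanishes identically, report that there is no $\kappa$-solution.
- *Step* 3. List the polynomials defining $X$, the squares of all denominators, and the leading principal minors of $-\mathcal K(x,\widehat P)$ and $\Phi(x,\widehat P)$. Clear the denominators of the minors by even powers.
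- *Step* 4. Apply (A) to this list. If a point $(x,\tau)$ is found, return $(x,\widehat P(x,\tau))$. Otherwise report that there is no $\kappa$-solution.

**Theorem 1** *For a problem (12) of bit length $L$, the algorithm either returns a rational solution or correctly reports that no $\kappa$-solution exists. It uses $(L+\log\kappa)^{O(n)}$ bit operations.*

**Proof:** A returned point solves (12) by Sylvester's criterion. If a $\kappa$-solution exists, Proposition 2 gives a point at which all listed polynomials are positive.

The numbers $M$ and $J$ are polynomial in $N$ and $\log\kappa$. Steps 1–3 consist of a bounded number of stages, each forming sums, products or determinants with polynomially many terms, factors or rows. All degrees and coefficient lengths are therefore $(L+\log\kappa)^{O(1)}$. A polynomial of such degree in $n+1$ variables has $(L+\log\kappa)^{O(n)}$ coefficients, and the determinants can be computed by interpolation. The cost of Step 4 is given by (A). □

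## 4 Global complexity

To apply Theorem 1 to (2), we must exclude the possibility that good designs occur only for extremely ill-conditioned plants. We cannot apply (B) to an exact description of $\gamma^*(x,\eta)<\gamma$, whose degree may be exponential. Instead we place a set of low degree between the conditions $\gamma^*(x,\eta)<\gamma$ and $\gamma^*(x,\eta)<\gamma+\varepsilon$. This set is defined by a very large number of local attainability tests, which (B) permits.

We use the hyperbolic metric $|ds|/\operatorname{Re}s$ on $\mathbb C_+$. The maps $s\mapsto\sigma s+i\omega$, with $\sigma>0$ and $\omega$ real, are isometries. If $p_1,p_2$ are at distance $t$, then
$$
\tanh\frac t2=\frac{|p_1-p_2|}{|p_1+\bar p_2|},\qquad 
\cosh\frac t2=\frac{|p_1+\bar p_2|}{2\sqrt{\operatorname{Re}p_1\operatorname{Re}p_2}}.
$$
The next lemma quantifies the familiar fact that distant interpolation conditions hardly interact.

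**Lemma 3** *Let $Z_1,\dots,Z_m$ be multisets in $\mathbb C_+$, with $2N$ points in total, at mutual hyperbolic distances at least $\ell$. Suppose that $\theta:=8Ne^{-\ell/4}\le1/2$. Let $f_1,\dots,f_m\in\mathcal H_\infty$ be matrices of the same size with norms at most $\gamma$. Then there is $f\in\mathcal H_\infty$ with $\|f\|_\infty\le(1+2\theta)\gamma$ such that each $f-f_j$ vanishes on $Z_j$, counting multiplicities.*

**Proof:** Let $b_j$ be the Blaschke product of $Z_j$. The Malmquist–Takenaka orthonormal basis of $\mathcal V_j=\mathcal H_2\ominus b_j\mathcal H_2$ consists of functions whose moduli on the axis are $k_p(\omega)=\sqrt{2\operatorname{Re}p}/|i\omega-p|$, for $p\in Z_j$.

Take $p_1,p_2$ in different multisets, with $\operatorname{Re}p_1\le\operatorname{Re}p_2$. Let $q\ge e^{\ell/2}/2$ be the hyperbolic cosine of half their distance, and consider the interval
$$
|\omega-\operatorname{Im}p_1|\le q\operatorname{Re}p_1/2.
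$$
The mass of $k_{p_1}^2$ outside this interval is at most $4/(\pi q)$. Its half-length is at most $|p_1+\bar p_2|/4$, while $|i\operatorname{Im}p_1-p_2|\ge|p_1+\bar p_2|/2$. So $|i\omega-p_2|\ge|p_1+\bar p_2|/4$ on the interval, and the mass of $k_{p_2}^2$ inside it is also at most $4/(\pi q)$. By Cauchy–Schwarz,
$$
\langle k_{p_1},k_{p_2}\rangle\le2\sqrt{4/(\pi q)}\le4e^{-\ell/4}.
$$
The Gram matrix of the union of the bases is thus within $\theta$ of $I$. For vectors $h_j$ with entries in $\mathcal V_j$, it follows that
$$
(1-\theta)\sum\|h_j\|_2^2\le\Big\|\sum h_j\Big\|_2^2\le(1+\theta)\sum\|h_j\|_2^2.\tag{18}
$$

Let $f_0\in\mathcal H_\infty$ be any solution of the interpolation conditions, and put $b=\prod b_j$. On vectors with entries in $\mathcal V_j$, the adjoints of multiplication by $f_0$ and by $f_j$ agree, and their values again have entries in $\mathcal V_j$. By (18), the former adjoint has norm at most $\gamma\sqrt{(1+\theta)/(1-\theta)}\le(1+2\theta)\gamma$ on vectors with entries in $\sum\mathcal V_j=\mathcal H_2\ominus b\mathcal H_2$. By Sarason's theorem in its matrix form [19, 10], this norm is the minimum of $\|f\|_\infty$ over $f\in f_0+b\mathcal H_\infty$. □

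**Proposition 3** *If $\gamma_{\rm opt}<\gamma$, there are $x\in X$ and $\eta\ge2^{-L^{O(n)}}$ such that $\gamma^*(x,\eta)<\gamma+\varepsilon$ and all entries of the original plant (1) at $x$ have modulus at most $1/\eta$.*

**Proof:** Choose an integer $\ell\ge1$ and a number $\delta=2^{-k}$, with $\ell,k\le L^{O(1)}$, such that
$$
\theta=8Ne^{-\ell/4}\le\min\Big\{\frac12,\frac{\varepsilon}{6\gamma}\Big\},\qquad
\delta\le\frac1{12},\qquad 16(1+\gamma)(250N)^{2N}\delta\le\frac\varepsilon3.\tag{19}
$$

*Step 1: the test set.* For $c\in\mathbb C_+$ introduce the local coordinate $\zeta$ by $s=c+\zeta\operatorname{Re}c/2$. Let $\|h\|_c$ be the quadratic mean of the Frobenius norm of $h$ on $|\zeta|=1$. If $h$ is analytic for $|\zeta|\le1$, this is the Euclidean norm of its Taylor coefficients, and
$$
\|h(s)\|\le2\|h\|_c\quad\text{on }U_c:=\{|s-c|<\operatorname{Re}c/4\}.\tag{20}
$$

Put $\Lambda=8^{N\ell}$. Let $\mathcal N$ be the finite set of $c\in(64\Lambda)^{-1}\mathbb Z[i]$ with $\operatorname{Re}c>0$ and $|c|\le2\Lambda$. A point $p$ within hyperbolic distance $2N\ell$ of $1$ has $\operatorname{Re}p\ge1/\Lambda$ and $|p|\le\Lambda$. Hence $|p-c|\le\operatorname{Re}p/64$ for some $c\in\mathcal N$.

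Let $D=2N\nu$, where $\nu\le L^{O(1)}$ is a sufficiently large integer. A *pattern* is a family $(f_c)_{c\in\mathcal N}$ of matrix polynomials with two properties:

- each $f_c$ has degree at most $D$ in the local coordinate at $c$, with coefficients in $2^{-D}\mathbb Z[i]$;
- there is a single $f\in\mathcal H_\infty$ with $\|f\|_\infty\le\gamma$ and $\|f-f_c\|_c\le\delta$ for all $c\in\mathcal N$.

There are finitely many patterns, and their coefficients have $L^{O(1)}$ bits. If $\|f\|_\infty\le\gamma$, its $j$th Taylor coefficient in $\zeta$ has norm at most $\gamma2^{-j}$. Truncation and rounding then show that $f$ gives rise to a pattern.

Let $\mathcal M(x,\eta)$ be the linear space of pairs $(m,d)$ defined by the homogeneous form of (8):
$$
[sI-A,\ -B_2]Y=d\,[I,\ 0],\quad 
Y\begin{bmatrix}sI-A\\-C_2\end{bmatrix}=d\begin{bmatrix}I\\0\end{bmatrix},\quad
m=dD_{11}+[C_1,\ D_{12}]Y\begin{bmatrix}B_1\\D_{21}\end{bmatrix}.
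$$
Here the scalar $d$ and the matrix $Y$ are complex polynomials in $s$ of degree at most $D$. The quotient $m/d$ is attainable wherever $d\ne0$.

Let $\mathcal S$ be the set of $(x,t)$, with $t=1/\eta\ge1$, such that:

(i) $x\in X$ and the entries of the original plant at $x$ have modulus at most $t$;

(ii) (3) and (4) are each solvable at level $\gamma$;

(iii) for every map $a(s)=\sigma s+i\omega$, with $\sigma>0$ and $\omega$ real, there is a pattern such that, for all $c\in\mathcal N$,
$$
\min_{(m,d)\in\mathcal M(x,\eta)}\ \|m\circ a-f_c\|_c^2+\|d\circ a-1\|_c^2\le9\delta^2.\tag{21}
$$

*Step 2: $\mathcal S$ is nonempty.* Choose $x$ and a small $\eta$ such that (i) holds and $\gamma^*(x,\eta)<\gamma$. Then (ii) holds. Take a stabilizing controller of order $N$ whose closed loop $T$ has norm below $\gamma$. Let $d_0$ be the closed-loop characteristic polynomial. Then $d_0\Xi$ is a polynomial matrix of degree at most $2N$.

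Given $a$, take a pattern arising from $f=T\circ a$. Since $d_0$ is Hurwitz, $d_0\circ a$ is, in the local coordinate at $c$, a constant multiple of $\prod_{j=1}^{2N}(1-\alpha_j\zeta)$ with $|\alpha_j|\le1/2$. So $d_0$ divides the polynomial $d$ of degree $D$ defined by
$$
d\circ a=\prod_{j=1}^{2N}\big(1-(\alpha_j\zeta)^\nu\big).
$$
Taking $Y=d\,\Xi$ shows that $(dT,d)\in\mathcal M(x,\eta)$. On $|\zeta|=1$ we have $|d\circ a-1|\le(1+2^{-\nu})^{2N}-1$. For large enough $\nu\le L^{O(1)}$, both $\|d\circ a-1\|_c$ and $\|(dT)\circ a-f\|_c$ are at most $\delta$. This gives (21).

*Step 3: $\mathcal S$ contains a small point.* By Lemma 1, condition (ii) says that, for each of the two inequalities, $\Theta_{22}<0$ and $\det(i\omega I-H)\neq0$ for all real $\omega$.

The left side of (21) is a least squares problem with linear equality constraints, in the real and imaginary parts of the coefficients of $Y$ and $d$. It has $L^{O(1)}$ unknowns and constraints. Its data are rational in $(x,t,\sigma,\omega)$, with degrees and coefficient lengths $L^{O(1)}$. Its Lagrange equations form a consistent linear system. One solution is therefore given by Cramer's rule for a nonsingular square submatrix, possibly empty, with the other unknowns set to zero. Thus (21) holds if and only if, for one of finitely many submatrices, the determinant is nonzero and the resulting vector is feasible with value at most $9\delta^2$.

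After clearing denominators, these are sign conditions on integer polynomials with degrees and coefficient lengths $L^{O(1)}$. The choices of pattern, of $c$ and of submatrix are finite disjunctions and conjunctions. The only quantified variables are $\sigma$ and $\omega$. By (B), $\mathcal S$ contains a point with $t\le2^{L^{O(n)}}$.

*Step 4: every point of $\mathcal S$ has $\gamma^*(x,\eta)<\gamma+\varepsilon$.* Suppose this fails at some point. Solutions of (3) and (4) remain solutions when $\gamma$ increases. So Proposition 1 applies at level $\gamma+\varepsilon$ and gives $w,v,g,b_1,b_2$.

Join two of the $2N$ zeros of $b_1b_2$ when their hyperbolic distance is less than $\ell$, and let $Z_1,Z_2,\dots$ be the connected components. Each has diameter at most $2N\ell$. For each $j$ choose a map $a_j$ as in (iii) with $a_j(1)\in Z_j$. Take a function $f^{(j)}$ underlying the pattern that (iii) provides for $a_j$, and put $f_j=f^{(j)}\circ a_j^{-1}$. Lemma 3 gives $f$ such that $f-f_j$ vanishes on $Z_j$ and
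$$
\|f\|_\infty\le\gamma+\varepsilon/3.\tag{22}
$$

Surround each zero by the closed hyperbolic disc of radius $1/(100N)$. Let $V$ be a component of the union of these discs. Its diameter is at most $1/25$, so its zeros belong to a single $Z_j$. If $a_j(p)$ is one of them, then $a_j^{-1}(V)$ lies in the disc $|s-p|\le\operatorname{Re}p/20$. This disc is contained in $U_c$ for some $c\in\mathcal N$.

Take $(m,d)$ from (21) for $a_j$ and this $c$. On $a_j(U_c)$, (20) gives $|d-1|\le6\delta\le1/2$ and $\|m-f_j\|\le8\delta$. Hence $T_V=m/d$ is attainable on a neighborhood of $V$, and there
$$
\|f_j-T_V\|\le16(1+\gamma)\delta.
$$
Both $v'(f-f_j)w$ and $v'T_Vw-g$ are analytic near $V$. Therefore
$$
\sum_V\operatorname{Res}\,(v'fw-g)=\frac1{2\pi i}\oint_{\partial V}v'(f_j-T_V)w\,ds.\tag{23}
$$

On $\partial V$ each factor of $b_1b_2$ has modulus at least $\tanh(1/(200N))\ge1/(250N)$. Every $h\in\mathcal H_2$ satisfies $|h(s)|\le\|h\|_2/\sqrt{2\operatorname{Re}s}$. So Proposition 1(a) gives
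$$
|v(s)|\,|w(s)|\le\frac{(250N)^{2N}}{2\operatorname{Re}s}\quad\text{on }\partial V.
$$
The total hyperbolic length of the boundaries is at most $4\pi N\sinh(1/(100N))<1$. Summing (23) over $V$ and using (19), we obtain
$$
\Big|\sum_{\mathbb C_+}\operatorname{Res}\,(v'fw-g)\Big|\le\varepsilon/3.
$$
With (11) and (22), this gives $|\sum_{\mathbb C_+}\operatorname{Res}g|\le\gamma+2\varepsilon/3$. But Proposition 1(c) says that this quantity is at least $\gamma+\varepsilon$, a contradiction. □

We can now prove the main result.

**Theorem 2** *Consider problem (1)–(2).*

*(a) Given positive rationals $\gamma$ and $\varepsilon$, a deterministic algorithm using $L^{O(n^2)}$ bit operations either correctly reports that $\gamma_{\rm opt}\ge\gamma$, or returns a rational $x\in X$ and a stabilizing controller $K$ of order $N$, with rational matrices, such that $\|T(x,K)\|_\infty<\gamma+\varepsilon$.*

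*(b) For each fixed $n$, one can decide in polynomial time whether $\gamma_{\rm opt}$ is finite. If it is, one can compute such a pair $(x,K)$ and a rational $\bar\gamma$ with*
$$
\bar\gamma-\varepsilon\le\gamma_{\rm opt}\le\|T(x,K)\|_\infty<\bar\gamma
$$
*in time polynomial in the bit length of the plant, of $X$ and of $\varepsilon$.*

**Proof:** (a) Put $\gamma_1=\gamma+\varepsilon/2$, $\gamma_2=\gamma+\varepsilon$ and $\eta=2^{-L^{k_4n}}$, where $k_4$ is a large absolute constant. Suppose that $\gamma_{\rm opt}<\gamma$. By Proposition 3 and monotonicity in $\eta$, there is $x\in X$ at which the plant entries are bounded by $1/\eta$ and $\gamma^*(x,\eta)<\gamma_1$. Let $S,R$ solve (3)–(5) at level $\gamma_1$.

For a unit vector $\xi$, take $w_0=0$, $w_1=\eta S\xi/\gamma_1$ and $w_2=-C_2\xi/\eta$ in (3). This gives
$$
\eta^2|S\xi|^2/\gamma_1\le2\|A\|\,|S\xi|+\gamma_1\|C_2\|^2/\eta^2.
$$
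So $\|S\|\le2^{L^{O(n)}}$. At level $\gamma_2$, the form (3) with the same $S$ is at most
$$
-(\gamma_1^{-1}-\gamma_2^{-1})\eta^2|\xi|^2-(\gamma_2-\gamma_1)|w|^2.
$$
The corresponding bounds hold for $R$.

Combine (3) and (4) at level $\gamma_2$ into one KYP inequality, by taking the direct sum of their data, in an unknown $P$ of size $2N$. Put
$$
\Phi(P)=\begin{bmatrix}P_{11}&I\\I&P_{22}\end{bmatrix}.
$$
This map is monotone, so we have a problem of the form (12), of bit length $L^{O(n)}$. The diagonal blocks of any solution satisfy (3)–(5), as is seen by taking principal submatrices. If $\gamma_{\rm opt}<\gamma$, the bounds above show that $(x,\operatorname{diag}(S,R))$ is a $\kappa$-solution, for a number $\kappa=2^{L^{O(n)}}$ depending only on $L$ and $n$. By Theorem 1, in $L^{O(n^2)}$ operations we either learn that $\gamma_{\rm opt}\ge\gamma$ or obtain rational $x,S,R$ satisfying (3)–(5) at level $\gamma_2$.

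The controller is recovered as in [11, 13]. The positive definite matrix
$$
\begin{bmatrix}S&S-R^{-1}\\S-R^{-1}&S-R^{-1}\end{bmatrix}
$$
has leading block $S$, and its inverse has leading block $R$. With it as Lyapunov matrix, the closed-loop bounded real inequality reads $\Psi+U'\mathbf KV+V'\mathbf K'U<0$, where $\mathbf K$ collects the controller matrices. By (3) and (4), $\Psi$ is negative definite on $\ker U$ and on $\ker V$. The matrix $V$ has full row rank because $D_{21}$ does. A solution is [13]
$$
\mathbf K=-\sigma U\Omega V'(V\Omega V')^{-1},\qquad \Omega=(\sigma U'U-\Psi)^{-1}>0,
$$
for any $\sigma>0$ exceeding the real roots of $\det(\sigma U'U-\Psi)$. Cauchy's root bound supplies such an integer. This last stage is rational linear algebra, with cost polynomial in the length of its data.

(b) Multiply $z$ by an additional parameter $t>0$, and apply (a) with $\gamma=\varepsilon=1$. A design is returned exactly when $\gamma_{\rm opt}<\infty$, and it then satisfies $\|T(x,K)\|_\infty<2/t$.

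Starting from $[0,2/t]$, maintain a lower bound $\underline\gamma$ for $\gamma_{\rm opt}$ and a design of norm below $\bar\gamma$. Apply (a) with tolerance $(\bar\gamma-\underline\gamma)/3$ at level $\underline\gamma+(\bar\gamma-\underline\gamma)/3$. Either outcome multiplies the length of the interval by $2/3$. For fixed $n$, the number of steps and the lengths of all numbers are polynomial. □

**Remarks.** The set $\mathcal S$ is never computed. It serves only to justify the choice of $\eta$ and $\kappa$.

The tolerance cannot simply be dropped from Theorem 1. As the example before Lemma 2 shows, exact feasibility of (12) contains the comparison of a sum of square roots with a rational number, even when no parameter is present.

## 5 Application to robust control

Let the plant be fixed, and partition $w$ and $z$ conformally into $k$ blocks of arbitrary sizes. Robust synthesis against block-diagonal uncertainty leads to the scaled problem
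$$
\inf_{K,\,W}\ \|W\,T(K)\,W^{-1}\|_\infty,\qquad W=\operatorname{diag}(d_1I,\dots,d_kI),\tag{24}
$$
over stabilizing controllers $K$. The $D$–$K$ iteration [9] alternates between $K$ and $W$, with no guarantee of global optimality.

**Corollary 1** *Fix $k$ and $\nu\ge0$. Let the $d_j$ range over the stable, stably invertible transfer functions of order at most $\nu$. For a plant (1) with constant rational data, problem (24) can be solved to global accuracy $\varepsilon$, in the sense of Theorem 2(b), in polynomial time. The controller has the order of the scaled plant.*

**Proof:** Up to an irrelevant sign, $d_j=g_ja_j(s)/b_j(s)$ with $g_j>0$ and with $a_j,b_j$ monic Hurwitz polynomials of degree $\nu$. Take the $g_j$ and the coefficients of $a_j,b_j$ as $x$, so that $n=k(2\nu+1)$. The set $X$ is given by $g_j>0$ and the Routh–Hurwitz inequalities. The scaled plant has a realization of the form (1), rational in $x$. Since $W$ and $W^{-1}$ are stable, it has the same stabilizing controllers as the given plant. Apply Theorem 2(b). □

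For constant scalings, this replaces the polynomial dependence on $1/\varepsilon$ in [22] by a polynomial dependence on $\log(1/\varepsilon)$, and no range for the scalings has to be supplied.

Finally, we show that the strong dependence on $n$ observed in [20] is not a defect of any particular algorithm.

**Proposition 4** *Assume the Exponential Time Hypothesis. Then no algorithm performs the task of Theorem 2(a) in time $h(n)L^{o(n)}$ with $h$ computable, even if $X$ is a box and only $A$ depends on $x$, affinely.*

**Proof:** Under this hypothesis, a clique of size $n$ in a graph with vertices $1,\dots,\nu$ cannot be detected in time $h(n)\nu^{o(n)}$ [7]. Let $e_1,\dots,e_\nu$ be the Lagrange basis polynomials for the nodes $1,\dots,\nu$. Put $X=(0,\nu+1)^n$ and
$$
p(x)=\nu^4\sum_{j<l}\ \sum_{(a,b)}e_a(x_j)^2e_b(x_l)^2,
$$
where $(a,b)$ ranges over ordered pairs of equal or nonadjacent vertices.

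If the coordinates of $x$ list a clique, then $p(x)=0$. Suppose there is no clique of size $n$. Since $\sum_ae_a=1$, each $x_j$ has a vertex $a_j$ with $|e_{a_j}(x_j)|\ge1/\nu$. Two of these vertices are equal or nonadjacent, so $p(x)\ge1$ for all $x$.

Each term of $p$ is a product of $4\nu-4$ affine functions $l_r(x)$. Realize it by the chain
$$
\dot\xi_0=-\xi_0+w,\qquad \dot\xi_r=-\xi_r+l_r(x)\xi_{r-1},\quad 1\le r\le4\nu-4.
$$
Let $z$ be the sum of the last states of all chains, and let $B_2$, $C_2$ and the direct terms be zero. This stable plant has size polynomial in $\nu$, and $T=p(x)/(s+1)^{4\nu-3}$. Hence $\gamma^*(x)=p(x)$, and the task with $\gamma=\varepsilon=1/3$ decides whether the clique exists. □

## 6 Concluding remarks

With a fixed number of structural parameters and a full-order controller, structure/controller $\mathcal H_\infty$ design can be solved to any global accuracy in polynomial time. The reason is specific to this class of BMI problems. Each Lyapunov matrix is bounded above by a single KYP inequality and enters the remaining constraint monotonically, so it can be replaced by a rational function of low degree. A dual certificate with few poles then removes the need for regularity assumptions and prior bounds.

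The polynomials involved have large degree, and we do not claim that the algorithm competes numerically with BB methods. Reduced-order controllers and scalings of unbounded order are not covered. The best exponent in Theorem 2(a) also remains open: it is $O(n^2)$, and under the Exponential Time Hypothesis it is not $o(n)$.

## References

[1] A.A. Ahmadi, A. Chaudhry, I. Narang, Y. Tang, Complexity of output feedback stabilization, arXiv:2609.20636, 2026.

[2] H. Anai, S. Hara, M. Kanno, K. Yokoyama, Parametric polynomial spectral factorization using the sum of roots and its application to a control design problem, *J. Symbolic Computation* 44(2009), 703-725.

[3] S. Basu, R. Pollack, M.-F. Roy, On the combinatorial and algebraic complexity of quantifier elimination, *J. ACM* 43(1996), 1002-1045.

[4] S. Basu, M.-F. Roy, Bounding the radii of balls meeting every connected component of semi-algebraic sets, *J. Symbolic Computation* 45(2010), 1270-1279.

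[5] E. Beran, L. Vandenberghe, S. Boyd, A global BMI algorithm based on the generalized Benders decomposition, *Proc. of ECC*, 1997.

[6] L. Boveroux, M. Carvalho, A. Lodi, Q. Louveaux, On the complexity of linear programs with parametric constraint matrices, arXiv:2610.20422, 2026.

[7] J. Chen, X. Huang, I.A. Kanj, G. Xia, Strong computational lower bounds via parameterized complexity, *J. Computer and System Sciences* 72(2006), 1346-1367.

[8] F. Corniquel, A. Quadrat, F. Rouillier, G. Younes, Reliable computation of the $L_\infty$-norm of linear time-invariant systems depending on one parameter, arXiv:2611.13048, 2026.

[9] J.C. Doyle, Structured uncertainty in control system design, *Proc. of 24th CDC*, 1985.

[10] C. Foias, A.E. Frazho, *The Commutant Lifting Approach to Interpolation Problems*, Birkhäuser, 1990.

[11] P. Gahinet, P. Apkarian, A linear matrix inequality approach to $H_\infty$ control, *Int. J. Robust and Nonlinear Control* 4(1994), 421-448.

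[12] K.C. Goh, M.G. Safonov, G.P. Papavassilopoulos, Global optimization for the biaffine matrix inequality problem, *J. Global Optimization* 7(1995), 365-380.

[13] T. Iwasaki, R.E. Skelton, All controllers for the general $H_\infty$ control problem: LMI existence conditions and state space formulas, *Automatica* 30(1994), 1307-1317.

[14] T. Matsui, NP-hardness of linear multiplicative programming and related problems, *J. Global Optimization* 9(1996), 113-119.

[15] D.J. Newman, Rational approximation to $|x|$, *Michigan Math. J.* 11(1964), 11-14.

[16] L. Porkolab, L. Khachiyan, On the complexity of semidefinite programs, *J. Global Optimization* 10(1997), 351-365.

[17] J.D. Roberts, Linear model reduction and solution of the algebraic Riccati equation by use of the sign function, *Int. J. Control* 32(1980), 677-687.

[18] M. Safey El Din, L. Zhi, Computing rational points in convex semialgebraic sets and sum of squares decompositions, *SIAM J. Optimization* 20(2010), 2876-2889.

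[19] D. Sarason, Generalized interpolation in $H^\infty$, *Trans. Amer. Math. Soc.* 127(1967), 179-203.

[20] H.D. Tuan, P. Apkarian, Y. Nakashima, A new Lagrangian dual global optimization algorithm for solving bilinear matrix inequalities, *Int. J. Robust and Nonlinear Control* 10(2000), 561-578.

[21] Y.-S. Wang, N. Matni, J.C. Doyle, A system-level approach to controller synthesis, *IEEE Trans. Automatic Control* 64(2019), 4079-4093.

[22] Y. Yamada, S. Hara, Global optimization for $H_\infty$ control with constant diagonal scaling, *IEEE Trans. Automatic Control* 43(1998), 191-203.

[23] G. Zames, J.G. Owen, Duality theory for MIMO robust disturbance rejection, *IEEE Trans. Automatic Control* 38(1993), 743-752.

[24] K. Zhou, J.C. Doyle, K. Glover, *Robust and Optimal Control*, Prentice Hall, 1996.
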